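# Minimax small-loss regret and Hannan consistency in on-line learning with linear losses under partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential prediction with $N$ experts is studied for nonnegative losses that are linear in $d$-dimensional advice, as in routing with end-to-end feedback. The algorithm sees only the loss of the expert it follows, and only with probability $\varepsilon$. For losses in $[0,1]$ we show that, up to absolute constants, the minimax regret against a best expert of cumulative loss $L^*$ is
$$\sqrt{UL^*}+U,\qquad\text{where}\quad U=\frac d\varepsilon\ln\Big(1+\frac Nd\Big).$$
The upper bound does not depend on the number of rounds and needs no knowledge of $L^*$. The algorithm replaces the covariance matrix in the usual loss estimate by a robust estimate of scatter. For unbounded losses we prove a high probability bound against adaptive environments, and Hannan consistency with respect to rapidly growing families of experts.

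## 1 Introduction

An on-line prediction algorithm follows one of $N$ experts in each round. It is judged by its regret, the excess of its cumulative loss over the cumulative loss $L^*$ of the best expert. Most regret bounds grow with the number of rounds $n$. A small-loss (or first-order) bound grows only with $L^*$. It is much stronger when a good expert exists, and it is also a natural tool when the losses of the other experts are unbounded.

Allenberg, Auer, Györfi and Ottucsák [3] proved such a bound for the combination of the label efficient and the multi-armed bandit problem. Their algorithm Green never plays an expert whose weight is below a threshold, and its regret has leading term $\sqrt{L^*N\ln N/\varepsilon}$. They motivate unbounded losses by routing and regression. In both applications $N$ may be enormous, while the losses are linear functions of a vector of small dimension $d$. The main aim of this paper is to determine the best possible small-loss bound in this situation.

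The worst-case regret for linear losses under bandit feedback is $O(\sqrt{dn\ln N})$; see Dani *et al.* [7] and Bubeck *et al.* [5], and György *et al.* [11] for earlier work on routing. The best small-loss bound known to us is due to Ito *et al.* [12]. Its leading term is $d\sqrt{L^*}$ times a polylogarithmic factor in $n$. Lee *et al.* [15] gave high probability bounds with a larger power of $d$. These results do not give the rate $\sqrt{dL^*\ln N}$, and they grow with $n$ even if $L^*=0$.

More is known when the losses of individual coordinates are observed. Neu [18] treated semi-bandit feedback. Lykouris *et al.* [16] and Zhang *et al.* [21] treated feedback graphs. For $d$ arms and $N$ experts, Allen-Zhu *et al.* [2] answered a question of Agarwal *et al.* [1] with the leading term $\sqrt{dL^*\ln(N+n)}$. Computationally efficient first-order bounds for contextual bandits are the subject of the recent preprints [22, 23]. For the plain multi-armed bandit problem, Zhang [20] recently obtained the leading term $\sqrt{NL^*}$, which matches the lower bound of Gerchinovitz and Lattimore [10].

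We give upper and lower bounds for linear losses that agree up to absolute constants for all values of $N$, $d$, $\varepsilon$ and $L^*$. A single algorithm recovers the rate of [20], removes the factor $\ln N$ from [3] and the horizon from [2], and gives the rate $\sqrt{dL^*\ln N}$ for linear bandits. The factor $\ln(1+N/d)$ is familiar from worst-case bounds for bandits with expert advice (Kale [13], Chase *et al.* [6]).

The new ingredient is a linear counterpart of the threshold of Green. Experts whose losses are hard to estimate have their advice vectors shrunk towards the origin. The amount of shrinking is determined by an M-estimator of scatter, a tool from robust statistics (Maronna [17], Kent and Tyler [14]).

## 2 Linear losses and partial monitoring

Let $2\le d\le N$. At each time instant $t=1,2,\ldots$,

1. the environment chooses advice vectors $f_{1,t},\ldots,f_{N,t}\in\mathbb R^d$ and a vector $y_t\in\mathbb R^d$ such that all losses $\ell_{i,t}=\langle f_{i,t},y_t\rangle$ are nonnegative,
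2. the algorithm sees the advice and chooses an expert $I_t$, possibly at random,
3. the algorithm suffers the loss $\ell_{I_t,t}$,
4. an independent Bernoulli variable $S_t$ with known mean $\varepsilon_t\in(0,1]$ is drawn, and $\ell_{I_t,t}$ is revealed if $S_t=1$.

The environment is *oblivious* if its choices are fixed in advance, and *adaptive* if they may depend on the earlier rounds. We write
$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t},\qquad L_n^*=\min_iL_{i,n},\qquad \Lambda=\ln\Big(1+\frac Nd\Big).$$
The symbol $\mathbb E_t$ denotes expectation given the past and the choices of the environment in round $t$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. No attempt is made to optimize them.

The model contains the following problems.

- **Multi-armed bandit.** Here $d=N$ and $f_{i,t}$ is the $i$th unit vector. This is the setting of [3].
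- **Bandit with expert advice.** There are $d$ arms, and $f_{i,t}$ is the unit vector of the arm recommended by expert $i$.
- **Linear bandit.** The advice vectors form a fixed set of $N$ actions. In routing they are the incidence vectors of the paths, $y_t$ lists the link delays, and only the end-to-end delay can be observed.
- **Regression.** The squared error $(a-y)^2=\langle(a^2,-2a,1),(1,y,y^2)\rangle$ is linear with $d=3$.

## 3 The algorithm

Let $w$ be a probability vector over the experts. If $I$ is drawn from $w$, the usual estimate of the loss of expert $i$ is $f_i^\top Q^{-1}f_I\,\ell_I$, where $Q=\sum_jw_jf_jf_j^\top$. Its size is governed by the *leverages* $f_i^\top Q^{-1}f_i$. These can be bounded by exploring at a fixed rate, but the cost of doing so is proportional to $n$.

In the multi-armed bandit problem the leverage is $1/w_i$, so Green deletes the experts of large leverage. For linear losses deletion fails, because it raises the leverages of the remaining experts (cf. Dunagan and Vempala [9]). For example, take the scalars $f_i=2^i$ with weights $1/N$. The largest remaining one always has leverage at least $3N/4$.

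We instead replace $f_i$ by $\theta_if_i$ with $0<\theta_i\le1$. Since losses are nonnegative, this can only underestimate the loss of the best expert. A vector that has been shrunk substantially will still have leverage of order $1/\gamma$, where $\gamma$ is a threshold. The average leverage is at most $d$, so such vectors carry only $O(\gamma d)$ of the weight.

We now define the factors $\theta_i$ and a matrix $K$ for round $t$, omitting the time index. Call expert $i$ *heavy* if $w_i>1/d$, and *light* otherwise. For a heavy expert put
$$\theta_i=1,\qquad K_{ii}=1/w_i,\qquad K_{ij}=K_{ji}=0\quad(j\ne i).\tag{1}$$
For the light experts work in the span of their advice vectors. (If the span is trivial, put $\theta_i=1$ and $K_{ij}=0$.) Let $\xi=\gamma/(2Nt^4)$, $F=\sum_{i\text{ light}}f_if_i^\top$, and
$$T(Q)=\xi F+\sum_{i\text{ light}}\frac{w_if_if_i^\top}{1+\gamma f_i^\top Q^{-1}f_i}.$$
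Start from $Q=\xi F+\sum_{i\text{ light}}w_if_if_i^\top$, and replace $Q$ by $T(Q)$ as long as $\det T(Q)<\frac12\det Q$. With the final $Q$ put, for light $i$ and $j$,
$$\theta_i=\big(1+\gamma f_i^\top Q^{-1}f_i\big)^{-1/2},\qquad K_{ij}=\theta_i\theta_j\,f_i^\top T(Q)^{-1}f_j.\tag{2}$$

The equation $Q=T(Q)$ is a regularized scatter equation of the type studied in [14, 17]. For distinct coordinate vectors and $\xi\to0$ it gives $Q_{ii}=(w_i-\gamma)_+$, which is a soft form of the threshold of Green.

The complete algorithm is given in Figure 1. Step (1) is an implicitly normalized forecaster in the sense of Audibert and Bubeck [4], who also use logarithmically transformed estimates. The factor $\phi_i$ in step (3) lowers the probability of an expert by enough to pay for the variance caused by following it.

> **Algorithm Shrink**
>
> Let $0<\gamma\le1/(16d)$, $H>0$ and $\eta=\gamma/200$.
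>
> Initialization: $\widetilde L_{i,0}=0$ for all $i$.
>
> For each round $t=1,2,\ldots$
>
> (1) Compute the weights
> $$w_{i,t}=\frac1{d\,\big(e^{\eta\widetilde L_{i,t-1}-\lambda_t}-1\big)},$$
> where $\lambda_t<\eta\min_i\widetilde L_{i,t-1}$ is the unique number for which they sum to one.
>
> (2) Compute $\theta$ and $K$ from (1) and (2).
>
> (3) Put $\phi_i=1-\gamma K_{ii}/4$ and $W=\sum_iw_{i,t}\theta_i\phi_i$. Draw $I_t$ with probabilities $p_i=w_{i,t}\theta_i\phi_i/W$.
>
> (4) From the feedback compute $X_t=S_t\min\{1,\ell_{I_t,t}/(H\varepsilon_t)\}$.
>
> (5) For all $i$ put
> $$z_{i,t}=\frac{\eta W}{\phi_{I_t}}K_{iI_t}X_t,\qquad \widetilde L_{i,t}=\widetilde L_{i,t-1}+\frac1\eta\ln(1+z_{i,t}).$$

**Fig. 1.** Algorithm Shrink

## 4 Bounds on the expected regret

In the first two theorems $\varepsilon_t=\varepsilon$ for all $t$, and $U=d\Lambda/\varepsilon$.

**Theorem 1.** *Let the environment be oblivious with $\ell_{i,t}\in[0,1]$. In epoch $k=0,1,\ldots$ run a fresh copy of algorithm* Shrink *with $H=1/\varepsilon$ and $\gamma=2^{-k}/(16d)$. End the epoch as soon as the sum of the losses observed in it reaches $4^kd\Lambda$. Then for all $n$*
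$$\mathbb E\widehat L_n-L_n^*\le C\Big(\sqrt{UL_n^*}+U\Big).$$

Neither term can be improved.

**Theorem 2.** *For all $2\le d\le N$, $0<\varepsilon\le1$ and $B\ge0$ there is an $n$ with the following property. For every algorithm there is an oblivious environment with $\ell_{i,t}\in[0,1]$ and $L_n^*\le B$ such that*
$$\mathbb E\widehat L_n-L_n^*\ge c\Big(\sqrt{UB}+U\Big).$$

*Remark 1.* Theorem 1 gives the following orders of regret.

- **Multi-armed bandit:** $\sqrt{NL_n^*/\varepsilon}+N/\varepsilon$.
- **Routing** with $d$ links and $N$ paths: at most $\sqrt{dL_n^*\ln N/\varepsilon}+d\ln N/\varepsilon$. If some path is free of loss, the expected total loss stays bounded forever.
- **A compact action set** $\mathcal A\subset\mathbb R^d$, with $n\geq2$ known: $d\sqrt{L_n^*\ln n/\varepsilon}+d^2\ln n/\varepsilon$. Indeed, the losses are 1-Lipschitz in the norm with unit ball $\operatorname{conv}(\mathcal A\cup-\mathcal A)$, and in this norm $\mathcal A$ contains a $1/n$-net of at most $(3n)^d$ points.

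*Remark 2.* (Noisy feedback) The proof of Theorem 1 uses only that $X_t\in[0,1]$ and $\mathbb E_t[X_t\mid I_t=i]=\varepsilon\ell_{i,t}$. The revealed loss may therefore be any $[0,1]$-valued variable with conditional mean $\ell_{I_t,t}$. This covers experts that recommend distributions over arms.

*Remark 3.* (Computation) By Lemma 1, a round takes $O(Nd^3\ln(Nt/\gamma))$ arithmetic operations and the solution of one monotone scalar equation. For routing this is nearly linear in the number of paths. We do not obtain an implementation that is polynomial in the size of the network.

Theorem 2 is proved in Section 6. The following lemmas concern a single copy of the algorithm. They hold for adaptive environments and arbitrary nonnegative losses. Put $x_{i,t}=\ell_{i,t}/H$, and call round $t$ *regular* if $\max_i\ell_{i,t}\le H\varepsilon_t$. In a regular round $x_{i,t}\le1$ and $\mathbb E_t[X_t\mid I_t=i]=x_{i,t}$. Time indices are omitted within a round.

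**Lemma 1.** *The matrix $Q$ is replaced at most $d\log_2(1+1/\xi)$ times. The matrix $K$ is positive semidefinite, and for every $i$*

(a) $1-\theta_i\le\gamma K_{ii}\le2$,

(b) $\sum_jw_jK_{jj}\le2d$,

(c) $\sum_jw_jK_{ij}^2\le K_{ii}$,

(d) $\big|\sum_jw_jK_{ij}\theta_jx_j-\theta_ix_i\big|\le t^{-2}$ *if round $t$ is regular.*

*Proof.* For heavy experts (a), (c) and (d) are immediate from (1). There are fewer than $d$ of them, and each contributes one to the sum in (b). It remains to treat the light experts, whose block of $K$ is a Gram matrix.

The map $T$ preserves the positive semidefinite order, and $T(Q)\preceq Q$ for the initial $Q$. Hence the iterates decrease. They lie between $\xi F$ and $(1+\xi)F$, and each replacement at least halves the determinant. This bounds the number of replacements.

Let $Q$ be the final matrix and $Q'=T(Q)$. The eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$ are at most one and their product is at least $1/2$. Thus $Q/2\preceq Q'\preceq Q$. Since $\gamma\theta_i^2f_i^\top Q^{-1}f_i=1-\theta_i^2$, we get
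$$1-\theta_i^2\le\gamma K_{ii}\le2(1-\theta_i^2),$$
which implies (a).

Put $g_i=\theta_if_i$. Then $K_{ij}=g_i^\top Q'^{-1}g_j$ and $\sum_{j\text{ light}}w_jg_jg_j^\top=Q'-\xi F\preceq Q'$. This gives (c), and it shows that the light experts contribute at most $d$ to (b).

Finally, write $x_j=f_j^\top y$ for the light experts, with $y$ in their span. The expression in (d) equals $|y^\top\xi FQ'^{-1}g_i|$. By the Cauchy–Schwarz inequality and $\xi F\preceq Q'$, its square is at most
$$(\xi\,y^\top Fy)\,K_{ii}\le\xi N\cdot\frac2\gamma=t^{-4}.\qquad\square$$

By (a) and (b) we have $1/2\le\phi_i\le1$ and
$$1\ge W\ge1-\frac54\gamma\sum_iw_iK_{ii}\ge1-\frac52\gamma d\ge\frac34.\tag{3}$$
Put $\bar z=\sum_jw_jz_j$. Since $|K_{ij}|\le2/\gamma$, and by (c),
$$|z_i|\le\frac X{50},\qquad \bar z^2\le\sum_jw_jz_j^2\le4\eta^2K_{II}X.\tag{4}$$
In particular, the algorithm is well defined. We also use the notation
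$$D_t=\frac1d\sum_j\ln\Big(1+\frac{dw_{j,t}z_{j,t}}{1+z_{j,t}}\Big).$$
The arguments of the logarithms are positive, because $dw_j\le1$ for light experts and $z_j\ge0$ for heavy ones.

**Lemma 2.** *In every round*
$$D\ge\bar z-16\eta^2K_{II}X-8\eta^2dX,\tag{5}$$
*and for all $n$ and $i$*
$$\sum_{t=1}^nD_t\le\sum_{t=1}^n\ln(1+z_{i,t})+\Lambda+1.\tag{6}$$

*Proof.* Let $v=dw_j$ and $z=z_j$. Then $(1+v)z\ge-1/2$. The inequality $\ln(1+s)\ge s/(1+s)$ gives
$$\ln\Big(1+\frac{vz}{1+z}\Big)\ge\frac{vz}{1+(1+v)z}\ge vz-2v(1+v)z^2.$$
Thus
$$D\ge\bar z-2\sum_jw_jz_j^2-2\sum_jdw_j^2z_j^2.$$
If $I$ is light, only light experts contribute to the last sum, so it is at most $4\eta^2K_{II}X$ by (4). If $I$ is heavy, only $j=I$ contributes, and the sum is at most $4\eta^2dX$. This proves (5).

For (6), consider the convex function $\Phi(s)=-\frac1d\sum_j\ln(1-e^{-s_j})$ on $(0,\infty)^N$. Let $s_t$ have coordinates $\eta\widetilde L_{j,t-1}-\lambda_t$. Then
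$$\nabla\Phi(s_t)=-w_t,\qquad \Phi(s_t)=\frac1d\sum_j\ln(1+dw_{j,t})\in[0,1].$$
Let $s'$ have coordinates $\eta\widetilde L_{j,t}-\lambda_t$. The identity
$$\frac{1-e^{-s'_j}}{1-e^{-s_{j,t}}}=1+\frac{dw_{j,t}z_{j,t}}{1+z_{j,t}}$$
shows that $s'$ is in the domain of $\Phi$ and that $D_t=\Phi(s_t)-\Phi(s')$. Every coordinate of $s'-s_{t+1}$ equals $\lambda_{t+1}-\lambda_t$. By convexity,
$$D_t\le\Phi(s_t)-\Phi(s_{t+1})+\lambda_{t+1}-\lambda_t.$$
Sum over $t$, and use $\lambda_1=-\Lambda$ and $\lambda_{n+1}<\eta\widetilde L_{i,n}$. $\square$

The next lemma shows that the leverage term in (5) is paid for by the factors $\phi_i$.

**Lemma 3.** *In a regular round $t$ put*
$$Y=\eta x_I-\bar z+\big(16\eta^2K_{II}-3\eta\gamma d\big)X.$$
*Then $\mathbb E_te^{Y}\le1+\eta t^{-2}$, and $\mathbb E_tz_i\le\eta x_i+\eta t^{-2}$ for every $i$.*

*Proof.* By the definitions, $\mathbb E_tz_i=\eta\sum_jw_jK_{ij}\theta_jx_j$. By Lemma 1(d), this differs from $\eta\theta_ix_i$ by at most $\eta t^{-2}$. The second claim follows, as $\theta_ix_i\le x_i$.

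Put
$$a=\mathbb E_tX=\sum_jp_jx_j,\qquad b=\mathbb E_t[K_{II}X]=\sum_jp_jK_{jj}x_j.$$
Using $1/\phi_j\ge1+\gamma K_{jj}/4$ and (3), we obtain
$$\mathbb E_t\bar z+\eta t^{-2}\ge\eta\sum_jw_j\theta_jx_j=\eta W\sum_j\frac{p_jx_j}{\phi_j}\ge\eta\Big(1-\frac52\gamma d\Big)a+\frac3{16}\eta\gamma b.$$
The coefficient of $X$ in $Y$ has absolute value at most $\eta$. Hence (4) gives $|Y|\le1$ and
$$\mathbb E_tY^2\le3\,\mathbb E_t\big[\eta^2x_I+\bar z^2+\eta^2X\big]\le6\eta^2a+12\eta^2b.$$
Since $e^Y\le1+Y+Y^2$,
$$\mathbb E_te^Y\le1+\eta t^{-2}+\eta a\Big(6\eta-\frac{\gamma d}2\Big)+\eta b\Big(28\eta-\frac{3\gamma}{16}\Big).$$
Both brackets are negative because $\gamma=200\eta$. $\square$

Below, $\sum_{\rm reg}$ and $\sum_{\rm irr}$ denote sums over the regular and the remaining rounds $t\le n$, respectively.

**Lemma 4.** *There are positive supermartingales $M_{0,n},M_{1,n},\ldots,M_{N,n}$, starting at one, such that for all $n$ and $i$*
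$$\frac\eta H\sum_{\rm reg}(\ell_{I_t,t}-\ell_{i,t})\le\Lambda+2+4\eta\gamma d\sum_{\rm reg}X_t+\sum_{\rm irr}S_t+\ln M_{0,n}+\ln M_{i,n}.$$

*Proof.* Whether a round is regular is decided before $I_t$ and $S_t$ are drawn. By Lemma 3 we may therefore take
$$\ln M_{0,n}=\sum_{\rm reg}\big(Y_t-\eta t^{-2}\big),\qquad \ln M_{i,n}=\sum_{\rm reg}\big(\ln(1+z_{i,t})-\eta x_{i,t}-\eta t^{-2}\big).$$
In a regular round, (5) and the definition of $Y$ give
$$\eta x_I\le Y+D+4\eta\gamma dX.$$
In the other rounds, (4) and (5) give
$$0\le D-\ln(1+z_i)+S_t.$$
Add these inequalities over $t\le n$, subtract $\eta\sum_{\rm reg}x_{i,t}$, and apply (6). The proof is finished by $2\eta\sum_tt^{-2}\le1$. $\square$

**Proof of Theorem 1.** All rounds are regular, and $X_t=S_t\ell_{I_t,t}$. Fix an expert $i$ with $L_{i,n}=L_n^*$. It is not random, since the environment is oblivious. Let $k_n$ be the epoch containing round $n$.

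Condition on the history before epoch $k$, on the event $k\le k_n$. Apply Lemma 4 at the end of this epoch or at time $n$, whichever comes first. By optional stopping and Jensen's inequality, the two logarithms have nonpositive conditional expectation. The sum of the $X_t$ in the epoch is at most $4^kd\Lambda+1$. As $\Lambda\ge\ln2$, the conditional expected regret to expert $i$ in the epoch is at most
$$\frac1\varepsilon\Big(\frac{\Lambda+2}\eta+4\gamma d\,(4^kd\Lambda+1)\Big)\le C2^kU.$$
Summing over $k$ gives $\mathbb E\widehat L_n-L_n^*\le CU\,\mathbb E2^{k_n}$.

If $k_n\ge1$, then $\sum_{t\le n}X_t\ge4^{k_n-1}d\Lambda$. Also $\mathbb E\sum_{t\le n}X_t=\varepsilon\,\mathbb E\widehat L_n$. Hence
$$\mathbb E2^{k_n}\le1+2\sqrt{\mathbb E\widehat L_n/U}.$$
So if $R=\mathbb E\widehat L_n-L_n^*$ is positive, then
$$R\le C\big(U+\sqrt{UL_n^*}+\sqrt{UR}\big).$$
The theorem follows from $C\sqrt{UR}\le R/2+C^2U/2$. $\square$

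## 5 Hannan consistency

We now allow unbounded losses, time-varying $\varepsilon_t$ and adaptive environments. Write $m_t=\sup_i\ell_{i,t}$.

**Theorem 3.** *Run algorithm* Shrink *with any $0<\gamma\le1/(16d)$ and $H>0$ against any environment, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $n$,*
$$\widehat L_n\le(1+16\gamma d)L_n^*+\frac C\gamma\Big(H\ln\frac N\delta+\sum_{t=1}^nm_t\,\mathbb I_{\{m_t>H\varepsilon_t\}}\Big).$$

In the next theorem the experts form an infinite sequence, with advice in $\mathbb R^d$.

**Theorem 4.** *Let $\nu,\beta\ge0$ and $\sigma>0$ satisfy $\nu+\beta+\sigma<1$, and let $\varepsilon_t\ge t^{-\beta}$. Assume that, almost surely, some expert has bounded average loss and*
$$\sum_{t=1}^nm_t\,\mathbb I_{\{m_t>t^\nu\}}=o\Big(\frac n{\ln n}\Big).\tag{7}$$
*Stage $j=1,2,\ldots$ consists of the rounds $2^{j-1}\le t<2^j$. In it, run a fresh copy of algorithm* Shrink *on the first $N_j=d+\lceil\exp((j2^j)^\sigma)\rceil$ experts, with $\gamma=1/(16dj)$ and $H=2^{j(\nu+\beta)}$. Then*
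$$\limsup_{n\to\infty}\frac1n\Big(\widehat L_n-\min_{i\le\exp(n^\sigma)}L_{i,n}\Big)\le0\qquad a.s.$$

*Remark 4.* (Bounded losses) Let $\ell_{i,t}\le1$, $\varepsilon_t=\varepsilon$ and $U_\delta=d\ln(N/\delta)/\varepsilon$. Given $B>0$, take $H=1/\varepsilon$ and $16\gamma d=\min\{1,\sqrt{U_\delta/B}\}$. By Theorem 3, with probability at least $1-\delta$ the regret is at most $C(\sqrt{U_\delta B}+U_\delta)$ at all times at which $L_n^*\le B$.

*Remark 5.* (Growth of the losses) Theorem 3 of [3] assumes finitely many experts with $\max_i\frac1n\sum_{t\le n}\ell_{i,t}^2=O(n^{\nu_0})$. Its parameters can be chosen when $3\nu_0/2+\beta<1$. Under this moment assumption, for $\nu_0<\nu<1$ the sum in (7) is at most
$$\sum_{t\le n}m_t^2t^{-\nu}=O(n^{1+\nu_0-\nu}).$$
Thus, if some expert has bounded average loss, $\nu_0+\beta<1$ suffices for Hannan consistency. Condition (7) also allows all the other experts to lose $t^\nu$ in every round, for any $\nu<1-\beta$.

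**Proof of Theorem 3.** Since $e^u\le1+2u$ on $[0,1]$, the processes
$$\exp\sum_{\rm reg}(X_t-2x_{I_t,t})\qquad\text{and}\qquad\exp\sum_{\rm irr}(S_t-2\varepsilon_t)$$
are supermartingales. Apply Ville's maximal inequality to these two and to the $N+1$ supermartingales of Lemma 4. With probability at least $1-\delta$, all their logarithms stay below $\Gamma=\ln((N+3)/\delta)$.

Let $T_n=\sum_{\rm irr}m_t$. On this event
$$\sum_{\rm reg}X_t\le\frac{2\widehat L_n}H+\Gamma,\qquad\sum_{\rm irr}S_t\le\frac{2T_n}H+\Gamma,$$
because $\varepsilon_t<m_t/H$ in the irregular rounds. The algorithm loses at most $T_n$ in those rounds. Lemma 4 therefore gives, for all $i$ and $n$,
$$(1-8\gamma d)\widehat L_n\le L_{i,n}+\frac C\gamma(H\Gamma+T_n).$$
Finally, $1/(1-8\gamma d)\le1+16\gamma d\le2$ and $\Gamma\le C\ln(N/\delta)$. $\square$

**Proof of Theorem 4.** In stage $j$ we have $H\varepsilon_t\ge t^\nu$. Apply Theorem 3 with $\delta=(j+1)^{-2}$, and then the Borel–Cantelli lemma. Almost surely, the following holds for all large $j$. On every initial segment of stage $j$, the loss of the algorithm is at most $1+1/j$ times that of any expert $i\le N_j$, plus
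$$r_j=Cdj\Big(2^{j(\nu+\beta)}\ln\big(N_j(j+1)^2\big)+\sum_{t<2^j}m_t\,\mathbb I_{\{m_t>t^\nu\}}\Big)=o(2^j).$$
Comparing with an expert of bounded average loss, we get $\widehat L_n=O(n)$.

Let $n$ lie in stage $J$, and put $j_0=J-\lfloor\frac12\log_2J\rfloor$. The loss of the algorithm before stage $j_0$ is $O(2^{j_0})=o(n)$. For large $J$ we have $j_02^{j_0}\ge2^J>n$, so every expert $i\le\exp(n^\sigma)$ takes part in all stages from $j_0$ on. Therefore
$$\widehat L_n\le\Big(1+\frac1{j_0}\Big)\min_{i\le\exp(n^\sigma)}L_{i,n}+o(n).$$
The minimum is $O(n)$ and $j_0\to\infty$, which proves the claim. $\square$

## 6 Proof of the lower bound

The environment runs independent phases, each with a hidden good action, as in Seldin and Lugosi [19]. The good action is masked by noise common to all actions (cf. [10]). The noise is multiplicative, so the good action can have loss zero. To obtain the exact logarithmic factor we use the nearly disjoint graphs of polynomials, as in DeVore [8].

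Let $\zeta$ have density $30z^2(1-z)^2$ on $[0,1]$, so that $\mathbb E\zeta=1/2$. For $s\in[0,1]$ let $P_s$ be the law of $(1-s)\zeta$. For $0<u\le1/2$ let $R_u$ be the mixture of $P_0$, with weight $1-u^2$, and the uniform law on $[0,1]$, with weight $u^2$. We write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 5.** *There is an absolute constant $C_1\ge8$ such that*
$$\mathrm{Hel}^2(P_s,P_0)\le C_1s^2\quad(0\le s\le1),\qquad \mathrm{KL}(P_s\|R_u)\le C_1u^2\quad(0\le s\le u\le1/2).$$

*Proof.* For $s\le1/2$ the density $\varphi_s$ of $P_s$ satisfies
$$\sqrt{\varphi_s(z)}=\sqrt{30}\,(1-s)^{-5/2}\,z\,(1-s-z)_+.$$
Hence $|\sqrt{\varphi_s}-\sqrt{\varphi_0}|\le Cs$ on $[0,1]$. This gives the first bound for $s\le1/2$. For $s>1/2$ it follows from $\mathrm{Hel}^2\le2$.

Let $\rho=(1-u^2)\varphi_0+u^2$ be the density of $R_u$. For $s\le u$ we have $|\varphi_s-\rho|\le C(u\sqrt{\varphi_0}+u^2)$, so $(\varphi_s-\rho)^2\le Cu^2\rho$. The second bound follows from $\mathrm{KL}\le\chi^2$. $\square$

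Fix $\alpha\in(0,1]$, and put
$$c_1=\frac1{64C_1},\qquad c_2=\frac1{32C_1},\qquad k=\Big\lceil\frac{c_1}{\alpha^2\varepsilon}\Big\rceil\le\frac2{\alpha^2\varepsilon}.$$
A *phase* has $n_0$ rounds and $N_0$ actions. The actions are subsets $A_1,\ldots,A_{N_0}$ of the $d$ coordinates, all of the same size. Action $a$ has the vector $\mathbf 1_{A_a}/|A_a|$. An index $J$ is drawn uniformly, and
$$y_t=\zeta_t(\mathbf 1-\alpha\mathbf 1_{A_J}),$$
where the $\zeta_t$ are independent copies of $\zeta$. The loss of action $a$ is thus
$$\zeta_t(1-\alpha G_{aJ})\in[0,1],\qquad\text{where}\quad G_{ab}=\frac{|A_a\cap A_b|}{|A_a|}.$$

We use two designs, separated by a large absolute constant $d_0$.

- If $d<d_0$, take $N_0=2$, $A_a=\{a\}$, $r=2$ and $n_0=2k-1$.
- If $d\ge d_0$, choose a prime $q\in(\sqrt d/2,\sqrt d]$, and identify $q^2$ of the coordinates with $\mathbb F_q^2$. Take the graphs of $N_0=\min\{N,q^3\}$ distinct polynomials of degree at most two. Then $G_{ab}\le2/q$ for $a\ne b$. Put
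$$\Lambda_0=\ln(1+N_0/q^2),\qquad r=\lfloor c_2q^2\Lambda_0\rfloor,\qquad n_0=rk.$$

Since $\Lambda_0\ge\ln2$, we can fix $d_0$ so that $q\ge5$ and $r\ge2$ in the second design.

**Lemma 6.** *In a phase, the expected loss of any algorithm exceeds that of action $J$ by at least $3\alpha n_0/64$.*

*Proof.* Let $\mathbb P_b$ be the law of the play given $J=b$. Let $E_b$ be the event that action $b$ is played at least $k$ times. Given $J$, we may generate the feedback from independent lists, one for each action, reading the next entry whenever the action is played. The event $E_b$ depends on the list of $b$ only through its first $k-1$ entries.

Let $\mathbb P'_b$ be obtained from $\mathbb P_b$ by drawing the losses of action $b$ from $P_0$ instead of $P_\alpha$. An entry reveals its loss with probability $\varepsilon$. So the two laws of the first $k-1$ entries have squared Hellinger distance at most $(k-1)\varepsilon C_1\alpha^2\le1/64$. Consequently
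$$\mathbb P_b(E_b)\le\mathbb P'_b(E_b)+\frac18.\tag{8}$$

We claim that $\pi=N_0^{-1}\sum_b\mathbb P'_b(E_b)$ is at most $1/2$. In the first design this is clear, since $\mathbb P'_1=\mathbb P'_2$ and the events $E_1,E_2$ are disjoint.

In the second design, let $\mathbb Q$ be the law of the play when every revealed loss is drawn independently from $R_u$, with $u=2\alpha/q$. By the chain rule and Lemma 5,
$$\mathrm{KL}(\mathbb P'_b\|\mathbb Q)\le n_0\varepsilon C_1u^2\le\frac{8C_1r}{q^2}\le\frac{\Lambda_0}4.$$
At most $r$ of the events $E_b$ occur together. Using $\ln(1+x)\le x/\sqrt{1+x}$, we get
$$\frac1{N_0}\sum_b\mathbb Q(E_b)\le\frac r{N_0}\le c_2e^{-\Lambda_0/2}\le\frac14e^{-\Lambda_0/2}.$$
Fano's inequality states that $P(E)\ln(1/P'(E))\le\mathrm{KL}(P\|P')+\ln2$. Apply it to the event $E_J$ under the two joint laws of $J$ and the play. This gives
$$\pi\le\frac{\Lambda_0/4+\ln2}{\Lambda_0/2+\ln4}=\frac12,$$
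as claimed.

By (8), with probability at least $3/8$ action $J$ is played fewer than $k$ times. In that case other actions are played in at least $n_0/2$ rounds. The variable $\zeta_t$ is independent of $J$ and of the action chosen in round $t$. Hence each play of an action $a\ne J$ has expected excess loss $\alpha(1-G_{aJ})/2\ge\alpha/4$. $\square$

**Proof of Theorem 2.** Run $h=\lfloor\ln N/\ln N_0\rfloor\ge1$ independent phases. Assign one expert to each of the $N_0^h$ ways of choosing an action for every phase, and let any remaining experts copy one of these. One expert then plays the hidden action in every phase.

Put $V=hr$, which does not depend on $\alpha$. We check that $V\ge cd\Lambda$, noting that $\Lambda\le\ln N$.

- In the first design, $d<d_0$ and $h\ge\frac12\log_2N$.
- In the second design, $r\ge cd\Lambda_0$. If $N\le q^3$, then $\Lambda_0\ge\Lambda$. Otherwise $\Lambda_0\ge\ln q$ and $h\ge\ln N/(6\ln q)$.

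The total number of rounds $n=hn_0$ lies between $Vk/2$ and $Vk$. Thus
$$\frac{c_1V}{2\alpha^2\varepsilon}\le n\le\frac{2V}{\alpha^2\varepsilon}.$$
Earlier phases are independent of the current one and can be regarded as internal randomness of the algorithm. Lemma 6 therefore applies to each phase, and the expected regret is at least $cV/(\alpha\varepsilon)$.

If $B\le2V/\varepsilon$, take $\alpha=1$. Then $L_n^*=0$, and the expected regret is at least $cV/\varepsilon$. Otherwise take $\alpha^2=2V/(\varepsilon B)$. Then $L_n^*\le n\le B$, and the expected regret is at least $c\sqrt{BV/\varepsilon}$. In both cases it is at least
$$c\Big(\sqrt{BV/\varepsilon}+V/\varepsilon\Big),$$
and $V/\varepsilon\ge cU$. Every realization of the environment satisfies $L_n^*\le B$, and some realization has at least the average regret. $\square$

*Remark 6.* If $N\le d^2$, a single phase already gives $V\ge cd\Lambda$. In this range Theorem 2 holds for a linear bandit with a fixed action set.
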